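# Recovering Complete-Data Rates in Semisupervised Learning: Method and Sharp Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Shen and Pan (2009) state that an iterative semisupervised method recovers the convergence rate of its fully labeled counterpart when a certain index $B$ exceeds one. This article introduces a method that compares two classifiers by counting the inputs that change sign when each is moved toward the other. Under a valley condition, it attains the entropy rate of learning from $n$ noiseless labels, for a general function class and with no condition like $B>1$. We show that some additional hypothesis is unavoidable. For Hölder models, we determine the minimax regret for all labeled and unlabeled sample sizes, without logarithmic gaps. The number of labels needed for the complete-data minimax rate jumps from order $\log n$ to order $n$ at an explicit threshold. In the examples of Wang, Shen and Pan, the method improves their rates by a power of $n$, for all parameter values.

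**Keywords:** classification, low-density separation, metric entropy, minimax rates, pairwise tests

## 1. Introduction

In many classification problems, inputs are cheap and labels are expensive. A basic question is how many labels can be withheld without loss of accuracy.

We observe independent pairs $(X_i,Y_i)$, $i\le n_l$, with $Y_i=\pm1$, and further independent inputs $X_i$, $n_l<i\le n$, from the same marginal distribution. Write $p(x)=P(Y=1\mid X=x)$, and let $q$ be the marginal density. The data are *complete* when $n_l=n$.

Existing theory follows two lines. The distributional line treats mixtures (Castelli and Cover, 1995; Frei et al., 2022; Ţifrea et al., 2023), or clusters on which the density is bounded below (Rigollet, 2007; Singh, Nowak and Zhu, 2008; Tan and Zang, 2026). Göpfert et al. (2019) discuss which comparisons with supervised learning are meaningful, and argue for minimax rates over a fixed model.

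The margin-based line seeks a boundary through a region of low density. Ben-David et al. (2009) estimate the lowest-density hyperplane consistently, and show that continuity of $q$ alone gives no uniform rate. For polynomially decaying mass near the boundary, Kim, Ohn and Kim (2021) and García and Petersen (2025) give upper and lower bounds with complete data.

The closest work is that of Wang, Shen and Pan (2009), abbreviated WSP. Their Theorem 3 and Corollary 4 assert recovery of the complete-data rate of $\psi$-learning when $B>1$, where $B$ combines margin and smoothness exponents. In their example, $q$ and $p-1/2$ vanish at the boundary with orders $\kappa_1$ and $\kappa_2$. They obtain the rate $1/n$, up to logarithms, if $\kappa_1$ is large relative to $\kappa_2$, and no gain otherwise.

This article improves that theory in three ways.

1. Theorem 3 removes the threshold on $B$ and all smoothness conditions on $p$. Theorem 5 shows that its rate is optimal even with complete data.
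2. Theorem 6 gives the minimax regret under smoothness of order $s$. Recovery takes order $\log n$ labels if $(\kappa_1-1)(s-1)\le2\kappa_2$, and order $n$ labels otherwise.
3. In the WSP example, Corollary 8 gives the rate $n^{-1-\kappa_2/(1+\kappa_1)}$ for all $\kappa_1,\kappa_2>0$, up to logarithms in the kernel case.

These results concern a new method, and they use a valley condition that WSP do not assume. Proposition 4 shows that an addition is necessary: under the printed assumptions of WSP alone, no method has the asserted recovery property.

Section 2 introduces the method, and Section 3 gives the algorithms. Section 4 develops the theory, and Section 5 is a summary. The appendices contain the proofs.

## 2. Methodology

This section constructs the criterion and relates it to low-density separation.

### 2.1 Classification and Disagreement

Set $\operatorname{sign}(0)=1$ and $GE(f)=P(Y\ne\operatorname{sign}f(X))$. Let $\bar f$ be the Bayes rule. The regret and the disagreement are

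$$e(f)=GE(f)-GE(\bar f)=E|2p(X)-1|\,I(\operatorname{sign}f(X)\ne\bar f(X)),$$

$$D(f,g)=P(\operatorname{sign}f(X)\ne\operatorname{sign}g(X)).$$

Thus $e(f)\le e(g)+D(f,g)$. Let $P_n$ be the empirical measure of all $n$ inputs, and $D_n$ the corresponding disagreement. We assume the usual measurability of estimators.

### 2.2 Criterion Construction for Unlabeled Data

Fix $0<\tau\le1/2$, and define

$$\Lambda_n(f,g)=D_n\big(f,(1-\tau)f+\tau g\big)-D_n\big(g,(1-\tau)g+\tau f\big).\tag{1}$$

Define $\Lambda$ in the same way from $D$. The criterion is antisymmetric and uses no labels. It is positive when a step from $f$ toward $g$ reclassifies more inputs than the reverse step. This is evidence that the boundary of $g$ lies in a sparser region.

A margin loss examines a band of fixed width. The bands in (1) have width proportional to the local distance between the two boundaries, so a single constant $\tau$ works at every scale.

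Selection by pairwise tests is due to Le Cam and Birgé (see Birgé, 1983), and our min-max rule follows Baraud, Birgé and Sart (2017). Schuurmans and Southey (2002) use unlabeled disagreement for model selection. Ben-David and von Luxburg (2008) relate the stability of a clustering to its boundary density. We are not aware of an earlier use of (1).

### 2.3 Connection with Clustering Assumption

Let $\mathcal N$ be a class of candidates and $f^*\in\mathcal N$. The *valley condition* requires, for some $0<c_0\le1$ and $\xi\ge0$,

$$\Lambda(g,f^*)\ge c_0D(g,f^*)-\xi\qquad\text{for all }g\in\mathcal N.\tag{2}$$

It holds when the density grows away from a surface along curves that cross the candidate boundaries.

**Lemma 1** *(Valley) Suppose all members of $\mathcal N$ agree in sign outside a set $W$. Suppose $W$ has coordinates $(t,z)$, with $t$ in an interval $I_z\ni0$, such that for some $a,M\ge1$ and $\kappa>0$:*

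*(i) given $X\in W$ and $Z=z$, the coordinate $T$ has a density $q_z$ with $q_z(\theta t)\le a\theta^\kappa q_z(t)$ for $t\in I_z$ and $0<\theta\le1$;*

*(ii) each $g\in\mathcal N$, as a function of $t$, has difference quotients in $[1/M,M]$ and a zero $u_g(z)\in I_z$.*

*If $\tau\le(3M^2)^{-1}(12a^2M^4)^{-1/\kappa}$, then every $f^*\in\mathcal N$ satisfies (2) with*

$$c_0=\frac{\tau}{4aM^2},\qquad \xi=2P\big(X\in W,\ |T|\le|u_{f^*}(Z)|/\tau\big).$$

The criterion does not use the coordinates $(t,z)$, and the distribution of $Z$ is arbitrary. Condition (i) allows empty gaps, exponentially flat valleys, and decay that varies along the boundary or between its sides. The term $\xi$ is an approximation error, which vanishes when $u_{f^*}=0$.

## 3. Computation

The labels first remove poor candidates. The inputs then select among those that remain.

### 3.1 General Scheme

**Algorithm 0** (Screening). Given a class $\mathcal F$ and $\rho>0$, let $\mathcal F_0$ consist of the $f\in\mathcal F$ whose labeled training error rate is within $\rho$ of the minimum.

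**Algorithm 1** (Selection). Given $\mathcal F_0$, return

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F_0}\ \max_{g\in\mathcal F_0}\Lambda_n(f,g).$$

The extrema exist because $\Lambda_n$ takes finitely many values. A *bracket of size $\varepsilon$* is a family $\{A:A^-\subset A\subset A^+\}$ with $P(A^+\setminus A^-)\le\varepsilon$.

**Lemma 2** *(Screening) Suppose $N$ brackets of size $\rho/8$ cover the sets $\{f\ge0\}$, $f\in\mathcal F$. Let $f^*\in\mathcal F$ have $e(f^*)\le\rho/2$. With probability at least $1-2Ne^{-n_l\rho^2/32}$, Algorithm 0 gives*

$$f^*\in\mathcal F_0\subset\{f\in\mathcal F:e(f)\le2\rho\}.$$

On this event $e(\hat f)\le2\rho$, whether or not there is a valley.

### 3.2 Local Scheme

Write $x=(x_1,z)\in[-1,1]^d$, and consider a boundary $x_1=b(z)$ of smoothness $s\ge1$. Choose $h$ with $2/h$ an integer. A *lattice polynomial* on a cube with center $y_0$ and side $h$ is a polynomial in $(y-y_0)/h$ of degree at most $k=\lceil s\rceil-1$, with coefficients in $h^s\mathbb Z$. Let $\Psi(y)=\operatorname{sign}(y)|y|^{\kappa_2}$.

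**Algorithm 2.** Perform Step 1, followed by either Step 2U or Step 2L.

*Step 1.* Minimize the training error over the rules $\sigma'\operatorname{sign}(x_1-b'(z))$, with $\sigma'=\pm1$ and $b'$ in a fixed finite set $\mathcal B_0$. Call the minimizer $(\hat\sigma,\hat b)$.

*Step 2U.* Partition $[-1,1]^{d-1}$ into cubes $Q$ with side $h$ and centers $z_Q$. For each $Q$, apply Algorithm 1 to the functions $f_\phi=(x_1-\phi(z))I(z\in Q)$. Here $\phi$ ranges over the lattice polynomials whose coefficient vectors are within $\ell_1$-distance $1/8$ of that of the constant $\hat b(z_Q)$. For $z\in Q$, classify by $\hat\sigma\operatorname{sign}(x_1-\hat\phi_Q(z))$.

*Step 2L.* Partition $[-1,1]^d$ into cubes $U$ with side $h$. Let $\hat\phi_U$ minimize $\sum_{i\le n_l,\,X_i\in U}(Y_i-\Psi(\phi(X_i)))^2$ over lattice polynomials bounded by 2 on $U$. Classify $x\in U$ by $\operatorname{sign}\hat\phi_U(x)$ if $|x_1-\hat b(z)|\le1/8$, and by the rule of Step 1 otherwise.

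For fixed model parameters, exhaustive search takes a number of operations polynomial in $n$ and $1/h$.

## 4. Statistical Learning Theory

This section gives a finite-sample bound, proves its optimality, and applies it to the WSP example. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the model and on fixed tuning constants.

### 4.1 General Theory

**Assumption 1** (Initialization). There are a nonrandom class $\mathcal N$ and $f^*\in\mathcal N$ such that $E_0=\{f^*\in\mathcal F_0\subset\mathcal N\}$ has probability at least $1-\pi_0$.

The set $\mathcal F_0$ may depend on all the data. For constant $\rho$, Lemma 2 gives $\pi_0\le Ce^{-cn_l}$.

**Assumption 2** (Valley). Inequality (2) holds.

For the complexity condition, put

$$A_v(g)=\{\operatorname{sign}f^*\ne\operatorname{sign}((1-v)f^*+vg)\},$$

$$\mathcal A(\delta)=\{A_v(g):v\in\{\tau,1-\tau,1\},\ g\in\mathcal N,\ D(g,f^*)\le\delta\}.$$

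Let $H_B(\varepsilon,\mathcal A)$ be the logarithm of the least number of brackets of size $\varepsilon$ that cover $\mathcal A$.

**Assumption 3** (Complexity). For some $r_n>0$ and all $\delta\ge r_n$,

$$H_B(c_0\delta/24,\mathcal A(\delta))\le c_0^2n\delta/4000.$$

**Theorem 3** *Under Assumptions 1–3, the output of Algorithm 1 satisfies, for every $\delta\ge r_n$,*

$$P\big(E_0\cap\{D(\hat f,f^*)>2\delta+4\xi/c_0\}\big)\le3\exp(-c_0^2n\delta/4000).\tag{3}$$

*Consequently,*

$$E\,e(\hat f)\le e(f^*)+\frac{4\xi}{c_0}+2r_n+\frac{24000}{c_0^2n}+\pi_0.$$

Assumption 3 is the entropy equation of learning from $n$ *noiseless* labels. The number of actual labels enters only through $\pi_0$.

For comparison, suppose $\mathcal F$ is convex and its classification sets have bracketing entropy $O(\varepsilon^{-\lambda})$, with $0<\lambda<1$. Suppose $e(f^*)=\xi=0$ and $c_0$ is fixed. Under the margin condition $D(f,f^*)\le Ce(f)^\beta$, the standard complete-data bound is $n^{-1/(2-\beta+\lambda\beta)}$ (Tsybakov, 2004). Theorem 3 gives $r_n\asymp n^{-1/(1+\lambda)}$, which is strictly faster for every $\beta<1$.

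Assumption 2 identifies a single valley. Margin and smoothness conditions do not.

**Proposition 4** *(Need for identification) Let $\mathcal C$ be the middle-thirds Cantor set and $\kappa>0$. On $[0,1]$, let $q(x)\propto\operatorname{dist}(x,\mathcal C)^\kappa$ and $p_b(x)=1/2+(x-b)/4$. For every method and every sequence $n=n(n_l)$, there is a fixed $b\in\mathcal C$ such that*

$$\limsup_{n_l\to\infty}P_b\big(e(\hat f)\ge c\,n_l^{-(2+\kappa)/2}\big)>0.$$

Appendix B.3 verifies that, for $\kappa>3$, these distributions satisfy Assumptions A–E of WSP with $B>1$ and complete-data rate $O(n^{-4/7})$. Their Corollary 4, as printed, places no upper limit on $n$ in terms of $n_l$. For $n=\lceil n_l^{2+\kappa}\rceil$ and sufficiently many iterations, its conclusion contradicts Proposition 4.

### 4.2 Optimality and the Recovery Threshold

For a model $\mathcal P$, define

$$R(n_l,n;\mathcal P)=\inf_{\hat f}\sup_{P\in\mathcal P}E\,e(\hat f),$$

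where the infimum is over all methods.

We first treat general classes of boundaries. Let $\mu$ be a probability measure on a measurable space $\mathcal Z$, let $\mathcal B$ be a class of measurable functions $\mathcal Z\to[-1/5,1/5]$, and let $\kappa>0$. The model $\mathcal P_{\mathcal B}$ consists of the distributions with $X=(X_1,Z)\in[-1,1]\times\mathcal Z$ and $Z\sim\mu$ such that, for some $b\in\mathcal B$:

- $\operatorname{sign}(x_1-b(z))$ is a Bayes rule;
- the conditional density of $X_1$ lies between $L^{-1}|x_1-b(z)|^\kappa$ and $L|x_1-b(z)|^\kappa$.

**Theorem 5** *(Optimality) Suppose the bracketing and packing entropies of $\mathcal B$ in $L_{1+\kappa}(\mu)$ are both of order $\varepsilon^{-\lambda}$, with $\lambda>0$. For sufficiently large $L$, uniformly over $0\le n_l\le n$,*

$$R(n_l,n;\mathcal P_{\mathcal B})\asymp n^{-(1+\kappa)/(1+\kappa+\lambda)}.$$

*Algorithm 1 attains this rate with $\mathcal F_0=\{x_1-b(z):b\in\mathcal B\}$ and a small constant $\tau$.*

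We next add noise and smoothness conditions, let the orientation be unknown, and restrict $q$ only near the boundary. Let $\Sigma(s,L)$ consist of the functions whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$.

Fix $d\ge2$, $s\ge1$ and $\kappa_1,\kappa_2>0$. A distribution with marginal density $q$ on $[-1,1]^d$ belongs to $\mathcal P_0$ if there are $\sigma=\pm1$ and $b\in\Sigma(s,L)$, with $\|b\|_\infty\le1/2$, for which the following holds. With $t=x_1-b(z)$, we have $\sigma t(2p(x)-1)\ge0$ everywhere, and for $|t|\le1/4$,

$$L^{-1}|t|^{\kappa_1}\le q(x)\le L|t|^{\kappa_1},\qquad L^{-1}|t|^{\kappa_2}\le|2p(x)-1|\le L|t|^{\kappa_2}.\tag{4}$$

The submodel $\mathcal P_1$ also requires $2p-1=\Psi(F)$ for some $F\in\Sigma(s,L)$ on $[-1,1]^d$. For $\kappa_2=1$ this is Hölder smoothness of $p$, as in Assumption D of WSP. Put

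$$\nu=1+\kappa_1+\kappa_2,\qquad m_u=s(1+\kappa_1)+d-1,\qquad m_l=2s+d-2+\kappa_1+2\kappa_2,$$

$$\Delta_0=n^{-s\nu/m_u},\qquad \Delta_1=\min\big(n^{-s\nu/m_u},\ n_l^{-s\nu/m_l}\big).$$

**Theorem 6** *(Minimax regret) For sufficiently large $L$, for $j=0,1$, and for all $1\le n_l\le n$,*

$$c\big(\Delta_j+e^{-Cn_l}\big)\le R(n_l,n;\mathcal P_j)\le C\big(\Delta_j+e^{-cn_l}\big).$$

*Algorithm 2 attains the upper bound.*

Since $m_u-m_l=(\kappa_1-1)(s-1)-2\kappa_2$, the next result is immediate.

**Corollary 7** *(Recovery threshold) The least number of labels for which $R(n_l,n;\mathcal P_j)=O(R(n,n;\mathcal P_j))$ has order $\log n$ when $j=0$. When $j=1$, it has order*

$$\begin{cases}\log n,&(\kappa_1-1)(s-1)\le2\kappa_2,\\ n,&(\kappa_1-1)(s-1)>2\kappa_2.\end{cases}$$

The condition $B>1$ favors deep valleys and smooth $p$. Against the minimax benchmark, these are the features that can prevent recovery. A deep valley has few inputs near its floor, whereas labels observed farther away can be extrapolated to the boundary.

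The two exponents have precedents. The exponent $s/m_u$ occurs for planar support boundaries, where all data lie on one side (Härdle, Park and Tsybakov, 1995). For $d=1$ and $\kappa_2=1$, the expression $s/m_l$ is the regression exponent of Gaïffas (2005) at a zero of the design density. Ţifrea et al. (2023) find a minimum of supervised and unsupervised rates for Gaussian mixtures.

### 4.3 Theoretical Example

In Section 5.2 of WSP, the two coordinates of $X$ are independent with density $\frac12(1+\kappa_1)|y|^{\kappa_1}$ on $[-1,1]$, and $p(x)=\frac12+\frac25\Psi(x_1)$. The density also vanishes along $x_2=0$, which is not the class boundary.

For **linear learning**, take $\mathcal F=\{w_0+w_1x_1+w_2x_2:\|w\|_2=1\}$.

For **kernel learning**, fix a Gaussian kernel $K$ and a large constant $L$. Let $\mathcal F$ consist of the functions with $\|f\|_K\le L$ that satisfy $|f|+\|\nabla_\Gamma f\|\ge1/L$ on each closed face $\Gamma$ of the square. The faces are the square, its edges and its corners, and $\nabla_\Gamma$ is the gradient along $\Gamma$. This restriction excludes degenerate zeros without specifying the location or direction of the boundary.

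**Corollary 8** *For all $\kappa_1,\kappa_2>0$ and sufficiently small constants $\rho,\tau$, Algorithms 0 and 1 give*

$$E\,e(\hat f)\le Cn^{-1-\kappa_2/(1+\kappa_1)}+Ce^{-cn_l}$$

*in linear learning. In kernel learning, the same bound holds with a factor $(\log n)^C$ in the first term.*

Thus $O(\log n)$ labels give a rate polynomially faster than $1/n$. The corresponding rates in WSP are $n^{-1}\log n$ under the restriction $1+\kappa_1>(1+\sqrt3)\kappa_2$, and $n^{-1}(\log n)^3$ under the restriction $1+\kappa_1>2\kappa_2(1+\kappa_2)$.

## 5. Summary

Under the valley condition, unlabeled inputs give the entropy rate of noiseless labels once the candidates have been localized. Without further smoothness of $p$, this recovers the complete-data minimax rate in the models considered. With smoothness, the number of labels needed changes abruptly at $(\kappa_1-1)(s-1)=2\kappa_2$.

The minimax results concern boundaries that are graphs, and Algorithm 2 uses the model exponents. Adaptation, the effect of smoothness of $q$, and efficient computation in high dimension remain to be studied.

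## Appendix A. Technical Proofs

We use Bernstein's inequality in the following form. For $n$ i.i.d. variables with variance at most $V$ and centered values bounded by $K$, each one-sided deviation $y$ of the mean has probability at most $\exp\{-ny^2/(2V+2Ky/3)\}$.

We also use three testing facts (Tsybakov, 2009, Chapter 2).

- The two error probabilities of a test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P,P')}$.
- If $\mathrm{KL}(P_i,P_0)\le K$ for $1\le i\le N$, every test among $P_1,\dots,P_N$ has average error at least $1-(K+\log2)/\log N$ (Fano).
- Squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products and bounds squared total variation.

In the coordinates of Lemma 1, write

$$S(u)=W\cap\big(\{0\le t<u(z)\}\cup\{u(z)\le t<0\}\big).$$

The sets $S(u)$ with $u^-\le u\le u^+$ lie in one bracket of size

$$P\big(X\in W,\ u^-(Z)\le T<u^+(Z)\big).\tag{5}$$

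**Proof of Lemma 1.** Fix $z$, and put $u^*=u_{f^*}(z)$ and $u=u_g(z)$. Let $D_z$ and $\Lambda_z$ be the conditional versions of $D(g,f^*)$ and $\Lambda(g,f^*)$. Let $\xi_z$ be the conditional mass of $\{|t|\le|u^*|/\tau\}$. It suffices to prove $\Lambda_z\ge c_0D_z-2\xi_z$ and integrate.

If $|u|\le|u^*|/\tau$, then $D_z\le\xi_z$ and $\Lambda_z\ge-\xi_z$, which is enough. Otherwise, by symmetry, assume $u>|u^*|/\tau$. Then $u/2\le u-u^*\le2u$. Put $m=\int_0^uq_z$, so that $D_z\le m+\xi_z$.

At $u^*$, the function $(1-\tau)f^*+\tau g$ lies in $[-2\tau Mu,0]$. Its slope is at least $1/M$, so its zero lies in $[u^*,\theta_1u]$, where $\theta_1=3\tau M^2\le1$. By (i) and the bound on $\tau$,

$$\int_0^{\theta_1u}q_z=\theta_1\int_0^uq_z(\theta_1t)\,dt\le a\theta_1^{1+\kappa}m\le c_0m.$$

The subtracted term in $\Lambda_z$ is therefore at most $c_0m+\xi_z$.

At $u$, the function $(1-\tau)g+\tau f^*$ is at least $\tau u/(2M)$. Its slope is at most $M$, so its zero is at most $(1-\theta_2)u$, where $\theta_2=\tau/(2M^2)$. Since $(1-\theta_2)u+\theta_2t\ge t$ on $[0,u]$, condition (i) gives

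$$\int_{(1-\theta_2)u}^uq_z=\theta_2\int_0^uq_z\big((1-\theta_2)u+\theta_2t\big)\,dt\ge\frac{\theta_2m}{a}=2c_0m.$$

Hence $\Lambda_z\ge c_0m-\xi_z\ge c_0D_z-2\xi_z$. ∎

**Proof of Lemma 2.** The given brackets induce brackets of the same size for the error events. By Hoeffding's inequality, with the stated probability, no upper endpoint has empirical frequency more than $\rho/8$ above its mean, and no lower endpoint more than $\rho/8$ below. Every training error is then within $\rho/4$ of its mean.

The minimum training error is thus at least $GE(\bar f)-\rho/4$, and that of $f^*$ is at most $GE(\bar f)+3\rho/4$. So $f^*\in\mathcal F_0$. Every $f\in\mathcal F_0$ has $e(f)\le3\rho/4+\rho+\rho/4$. ∎

**Proof of Theorem 3.** For each $x$, the sign of $(1-v)f^*(x)+vg(x)$ is monotone in $v$. Hence $A_v(g)\subset A_1(g)$, and

$$\Lambda_n(g,f^*)=P_nA_1(g)-P_nA_{1-\tau}(g)-P_nA_\tau(g).\tag{6}$$

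The same identity holds for $\Lambda$ and $P$.

*Step 1: deviations.* Put $\delta_i=2^i\delta$, $i\ge0$. Cover $\mathcal A(\delta_i)$ by the brackets of Assumption 3. Their endpoints have probability at most $25\delta_i/24$. By Bernstein's inequality, a one-sided deviation of $c_0\delta_i/24$ at an endpoint has probability at most $\exp(-c_0^2n\delta_i/1728)$.

Let $y=c_0^2n\delta/4000$. Outside an event of probability at most $\min(1,\sum_i2e^{-2^iy})\le3e^{-y}$,

$$\sup_{A\in\mathcal A(\delta_i)}|P_nA-PA|\le c_0\delta_i/12\qquad\text{for all }i.$$

Given $g\in\mathcal N$, take the least $i$ with $D(g,f^*)\le\delta_i$. Then $\delta_i\le2(D(g,f^*)+\delta)$. By (2) and (6),

$$\Lambda_n(g,f^*)\ge\frac{c_0}{2}D(g,f^*)-\xi-\frac{c_0\delta}{2}.\tag{7}$$

*Step 2: selection.* On $E_0$, the definition of $\hat f$, antisymmetry and (7) give

$$\Lambda_n(\hat f,f^*)\le\max_{g\in\mathcal F_0}\Lambda_n(\hat f,g)\le\max_{g\in\mathcal F_0}\Lambda_n(f^*,g)\le\xi+\frac{c_0\delta}{2}.$$

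Applying (7) to $g=\hat f$ proves (3). The expectation bound follows by integrating (3) and using $e(\hat f)\le1$ outside $E_0$. ∎

**Proof of Proposition 4.** Draw $b=\sum_{i\ge1}2\omega_i3^{-i}$ with independent fair bits $\omega_i$. Let $i\ge1$ be least with $9^i\ge n_l$. Flipping $\omega_i$ changes $p_b$ by $3^{-i}/2$ and leaves $q$ unchanged. As $1/4\le p_b\le3/4$, the divergence between the two data laws is at most $\frac43n_l9^{-i}\le\frac43$.

The two values of $b$ lie on opposite sides of a removed interval of length $3^{-i}$. On its middle third the Bayes rules are opposite, and $q|2p_b-1|\ge c3^{-i(1+\kappa)}$ for both. So every classifier has regret at least $cn_l^{-(2+\kappa)/2}$ under one of them. By the first testing fact, the probability in the proposition, averaged over $b$, is at least $e^{-4/3}/4$ for every $n_l$. The reverse Fatou lemma gives a fixed $b$. ∎

**Proof of Theorem 5.** *Upper bound.* Take $\mathcal N=\mathcal F_0$ and $f^*=t=x_1-b(z)$. Lemma 1 applies with $a=L^2$, $M=1$ and $\xi=0$. Write $\|\cdot\|$ for the norm of $L_{1+\kappa}(\mu)$. For $g=x_1-b'(z)$,

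$$D(g,f^*)\asymp\|b'-b\|^{1+\kappa},\qquad A_v(g)=S(v(b'-b)).$$

Cover $\mathcal B$ by function brackets $[b^-,b^+]$ of norm-width $\eta\delta^{1/(1+\kappa)}$, with $\eta\le1$. Keep those that contain some $b'$ with $D(g,f^*)\le\delta$. By (5) and Hölder's inequality, the induced set brackets have size at most

$$C\int(b^+-b^-)\big(|b^+-b|+|b^--b|\big)^\kappa d\mu\le C\eta\delta.$$

A small constant $\eta$ gives Assumption 3 with $r_n\asymp n^{-(1+\kappa)/(1+\kappa+\lambda)}$. Apply Theorem 3.

*Lower bound.* It suffices to take $n_l=n$. Compare a largest $\varepsilon$-packing of $\mathcal B$ with a cover of radius $K\varepsilon$, for a large constant $K$. By the pigeonhole principle, there are $b_0\in\mathcal B$ and $\varepsilon$-separated $b_1,\dots,b_N\in\mathcal B$ with $\|b_i-b_0\|\le K\varepsilon$ and $\log N\ge c\varepsilon^{-\lambda}$.

Let $q_0(x_1\mid z)\propto|x_1-b_0(z)|^\kappa$. For fixed $i$ and $z$, put $w=|b_i-b_0|$ and $J=(b_0-2w,b_0+2w)\subset[-1,1]$. Let $q_i=q_0$ outside $J$. On $J$, let $q_i$ be proportional to $|x_1-b_i|^\kappa$, with the same mass as $q_0$. Then $q_i\asymp|x_1-b_i|^\kappa$, with constants depending only on $\kappa$. Let $p_i=3/4$ for $x_1\ge b_i$ and $p_i=1/4$ otherwise. This defines $P_i\in\mathcal P_{\mathcal B}$.

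Given $z$, the laws $P_i$ and $P_0$ differ only on $J$, which has mass at most $Cw^{1+\kappa}$. After rescaling and possibly reflecting $J$, their input densities on it are proportional to $|y-1|^\kappa$ and $|y|^\kappa$ on $(-2,2)$. These have finite divergence. Hence $\mathrm{KL}(P_i,P_0)\le C\varepsilon^{1+\kappa}$.

Integration over the middle third of the interval between $b_i(z)$ and $b_{i'}(z)$ shows that the regrets of any classifier under $P_i$ and $P_{i'}$ sum to at least $c\varepsilon^{1+\kappa}$. Fano's inequality, with $\varepsilon$ a small multiple of $n^{-1/(1+\kappa+\lambda)}$, completes the proof. ∎

**Proof of Theorem 6.** Norms with a cube as subscript are supremum norms. In Steps 2 and 3 we may assume that $h$ is small, since bounded sample sizes are absorbed in $C$.

*Step 1: initialization.* Let $\mathcal B_0$ be a finite $\eta$-net, in supremum norm, of the admissible boundaries, chosen among them. Consider a rule $(\sigma',b')$.

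If $\sigma'\ne\sigma$, the rule is wrong on one entire half of the band $|t|\le1/4$ on each vertical line. If $\sigma'=\sigma$ and $\|b'-b\|_\infty>1/16$, the Lipschitz property gives $|b'-b|\ge1/32$ on a set of volume at least $c$. In both cases, (4) bounds the regret below by a constant $c_*$ independent of $\eta$.

Some rule in the net has regret at most $C\eta$, which is at most $c_*/2$ for small $\eta$. Hoeffding's inequality and a finite union bound show that

$$E_1=\{\hat\sigma=\sigma,\ \|\hat b-b\|_\infty\le1/16\}$$

has probability at least $1-Ce^{-cn_l}$.

*Step 2: the bound $\Delta_0$.* Use Step 2U with $h\asymp n^{-1/m_u}$, and put $\epsilon=h^s$. Then $h^{d-1}\epsilon^{1+\kappa_1}\asymp1/n$. Fix $Q$. Rounding the Taylor polynomial of $b$ gives a lattice polynomial $\phi^*$ with $\|\phi^*-b\|_Q\le C\epsilon$. Its coefficient vector is within $Ch$ of that of the constant $b(z_Q)$. Take

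$$f^*=f_{\phi^*},\qquad\mathcal N=\{f_\phi:\deg\phi\le k,\ \|\phi-b\|_Q\le1/4\}.$$

For small $h$ we have $E_1\subset E_0$.

Lemma 1 applies on $W=\{z\in Q,\ |t|\le1/4\}$, with $a=L^2$, $M=1$ and $\kappa=\kappa_1$. For a small constant $\tau$, it gives a constant $c_0$ and $\xi\le C/n$. Since $|\int_u^{u'}|t|^{\kappa_1}dt|\ge c|u-u'|^{1+\kappa_1}$, equivalence of norms on polynomials gives

$$D(f_\phi,f^*)\ge ch^{d-1}\|\phi-\phi^*\|_Q^{1+\kappa_1}.\tag{8}$$

For $\delta\ge1/n$, each set in $\mathcal A(\delta)$ is therefore $S(\phi-b)$ for a polynomial $\phi$ of degree at most $k$ with $\|\phi-\phi^*\|_Q\le w:=C\epsilon(n\delta)^{1/(1+\kappa_1)}$. Cover this ball by balls of radius $\eta w$. Their number does not depend on $n$ or $\delta$. By (5), they induce brackets of size at most $C\eta h^{d-1}w^{1+\kappa_1}\le C\eta\delta$. So Assumption 3 holds with $r_n=C/n$.

By (3) and (8), for $y\ge1$,

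$$P\big(E_1\cap\{\|\hat\phi_Q-b\|_Q>C\epsilon y^{1/(1+\kappa_1)}\}\big)\le3e^{-y}.$$

On $E_1$, the regret over $Q$ is at most $Ch^{d-1}\|\hat\phi_Q-b\|_Q^\nu$. Integrating and summing over $Q$ gives $E[e(\hat f)I(E_1)]\le C\epsilon^\nu\le C\Delta_0$.

*Step 3: the second bound for $\mathcal P_1$.* This is needed only when $m_l<m_u$, so assume $\kappa_1>1$. Use Step 2L with $h\asymp n_l^{-1/m_l}$, and put $\epsilon=h^s$. On $E_1$, the initial rule is correct wherever it is used, and the local fits are used only where $|t|\le3/16$.

Fix a cube $U$ meeting this band. For small $h$ it lies in $\{|t|\le1/4\}$, where $|F|\asymp|t|$. Let $\ell=\sup_U|t|\ge h/2$. The oscillation of $t$ on $U$ is at most $C_1h$. We claim that

$$|t|\ge c\ell\ \text{ on three quarters of }U,\qquad\int_U|t|^r\le C_rh^d\ell^r\quad(r>-1).\tag{9}$$

If $\ell\ge2C_1h$, both claims follow from $\ell/2\le|t|\le\ell$. Otherwise $\ell\asymp h$, and both follow by integration along vertical segments.

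By homogeneity and compactness,

$$|\Psi(y+u)-\Psi(y)|\asymp|u|(|y|+|u|)^{\kappa_2-1}.\tag{10}$$

Define

$$J(\phi)=\int_U(\Psi(\phi)-\Psi(F))^2q,\qquad G(w)=h^d\ell^{\kappa_1}w^2(\ell+w)^{2\kappa_2-2}.$$

Let $\phi^*$ be the rounded Taylor polynomial of $F$, so that $\|\phi^*-F\|_U\le C\epsilon$ and $\|\phi^*\|_U\le2$. Since $\kappa_1+2\kappa_2-2>-1$, (9) and (10) give $J(\phi^*)\le CG(\epsilon)$.

Let $w=\|\phi-\phi^*\|_U$. The polynomials of degree at most $k$ and norm one form a compact set, and each has a null zero set. Hence $|\phi-\phi^*|\ge cw$ on half of $U$. If $w\ge K\epsilon$ for a large constant $K$, then $|\phi-F|\asymp w$ there, and (9) and (10) give $J(\phi)\ge cG(w)$. With $\varsigma=2\min(1,\kappa_2)$, we have $G(w)/G(\epsilon)\ge(w/\epsilon)^\varsigma$. Increasing $K$ thus ensures $J(\phi)\ge2J(\phi^*)$.

The difference between the squared losses of $\phi$ and $\phi^*$ on $U$ is bounded. It has mean $J(\phi)-J(\phi^*)\ge J(\phi)/2$ and second moment at most $CJ(\phi)$. Bernstein's inequality gives

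$$P(\hat\phi_U=\phi)\le e^{-cn_lG(w)}\qquad(w\ge K\epsilon).\tag{11}$$

Fix $x\in U$ with $|t(x)|\ge K'\epsilon$, for a large constant $K'$. If $\phi$ and $F$ differ in sign at $x$, then $w\ge c|t(x)|\ge K\epsilon$. It follows that $\ell\le C(h+w)$, so $\ell+w\asymp h+w$. Therefore

$$n_lG(w)\ge cn_lh^{d+\kappa_1}w^2(h+w)^{2\kappa_2-2}\ge c(w/\epsilon)^\varsigma.$$

At most $Cy^C$ lattice polynomials have $w\le y\epsilon$, for $y\ge1$. Summing (11) shows that $\hat\phi_U$ has the wrong sign at $x$ with probability at most $C\exp\{-c(|t(x)|/\epsilon)^\varsigma\}$. After increasing $C$, this also holds for $|t(x)|<K'\epsilon$. Integration against $q|2p-1|\le C|t|^{\nu-1}$ gives

$$E[e(\hat f)I(E_1)]\le C\epsilon^\nu\le Cn_l^{-s\nu/m_l}.$$

*Step 4: lower bounds.* We use Assouad's argument. Choose $h\le\min(1/2,\Delta_j^{1/(s\nu)})$, of the order of this minimum, with $2/h$ an integer. Put $\epsilon=\eta h^s$ for a small constant $\eta\le1/4$. Let $v=4\epsilon$ if $j=0$, and $v=h$ if $j=1$.

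Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and supported in $(-1,1)$. For bits $\omega_Q$ indexed by the cubes $Q$, define

$$b_\omega(z)=\epsilon\sum_Q\omega_Q\prod_{i=1}^{d-1}\chi\big(2(z-z_Q)_i/h\big),\qquad F_\omega(x)=\tfrac12\{x_1-b_\omega(z)\chi(x_1/v)\}.$$

Set $2p_\omega-1=\Psi(F_\omega)$. Let $q_0(x)\propto|x_1|^{\kappa_1}$, and let $q_\omega=q_0$ for $|x_1|\ge2\epsilon$. On each vertical segment $|x_1|<2\epsilon$, let $q_\omega$ be proportional to $|x_1-b_\omega(z)|^{\kappa_1}$, with the same mass as $q_0$.

With $t=x_1-b_\omega(z)$, we have $q_\omega\asymp|t|^{\kappa_1}$ and $2F_\omega/t\in[1/3,3]$. Also $|F_\omega|\le1/2$, so $p_\omega$ is bounded away from 0 and 1. Sums of disjoint smooth bumps of width of order $h$ and height $\eta h^s$ have bounded Hölder norm. Hence $b_\omega\in\Sigma(s,L)$, and $F_\omega\in\Sigma(s,L)$ when $j=1$. For large $L$, all these laws belong to $\mathcal P_j$.

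Flip one bit $\omega_Q$. The marginals differ only on $\{z\in Q,\ |x_1|<2\epsilon\}$, which has mass at most $Ch^{d-1}\epsilon^{1+\kappa_1}$. Elsewhere, the class probabilities differ only when $z\in Q$ and $2\epsilon\le|x_1|\le v$, and there by at most $C\epsilon|x_1|^{\kappa_2-1}$. The squared Hellinger distance between the data laws is thus at most

$$Cnh^{d-1}\epsilon^{1+\kappa_1}+Cn_lh^{d-1}\epsilon^2\int_{2\epsilon}^vy^{\kappa_1+2\kappa_2-2}dy.$$

The first term is at most $C\eta^{1+\kappa_1}$. If $j=0$ or $\kappa_1<1$, the second is at most a constant times the first. Otherwise it is at most $C\eta^2n_lh^{m_l}\le C\eta^2$. For small $\eta$, the total variation distance is at most $1/2$.

Consider $\epsilon/4\le x_1\le3\epsilon/4$, with $z$ in the central subcube of $Q$ of side $h/2$. There the two Bayes rules are opposite, and $q|2p-1|\ge c\epsilon^{\nu-1}$ under both laws. The two expected regrets over $Q$ therefore sum to at least $ch^{d-1}\epsilon^\nu$. Averaging over $\omega$ and summing over $Q$ gives $R\ge c\Delta_j$.

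Finally, compare the law with $\omega=0$ to the law with all labels reversed. Their data likelihood ratio is at least $e^{-Cn_l}$, and the two regrets of any classifier sum to a positive constant. Hence $R\ge ce^{-Cn_l}$. ∎

## Appendix B. Verification of Assumptions

Sections B.1 and B.2 prove Corollary 8. In both, $\mathcal F$ is compact in supremum norm and its members have null zero sets. Thus $e$ is continuous on $\mathcal F$. Moreover, finitely many brackets $[\{f\ge\eta_f\},\{f\ge-\eta_f\}]$ of any prescribed size cover its classification sets. Once we exhibit $f^*\in\mathcal F$ with $e(f^*)=0$, Lemma 2 gives Assumption 1 with $\mathcal N=\{e\le2\rho\}$ and $\pi_0\le Ce^{-cn_l}$.

We apply Lemma 1 with $t=x_1$, $z=x_2$, $a=1$, $\kappa=\kappa_1$ and $u_{f^*}=0$. Then $\xi=0$, and

$$D(g,f^*)=\tfrac12E|u_g(Z)|^{1+\kappa_1},\qquad e(g)\le\|u_g\|_\infty^{\kappa_2}D(g,f^*).\tag{12}$$

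### B.1 Linear Learning

The regret vanishes only at $f^*=x_1$. For small $\rho$, every coefficient vector in $\mathcal N$ is therefore within $1/4$ of $(0,1,0)$. Lemma 1 applies on the whole square with $M=4/3$.

Each $u_g$ is affine, so $D(g,f^*)\asymp\|u_g\|_\infty^{1+\kappa_1}$. The sets in $\mathcal A(\delta)$ have the form $S(u)$, with $u$ affine and $\|u\|_\infty\le w:=C\delta^{1/(1+\kappa_1)}$. A bounded number of balls of radius $\eta w$ cover these functions, and by (5) give brackets of size $C\eta\delta$. Hence $r_n=C/n$. By (12), $e(g)\le CD(g,f^*)^{\nu/(1+\kappa_1)}$. Integrating (3) gives the claim.

### B.2 Kernel Learning

Functions with $\|f\|_K\le L$ have the form $\int e^{i\langle y,x\rangle}\varphi(y)\,d\mu_K(y)$, where $\mu_K$ is Gaussian and $\|\varphi\|_{L_2(\mu_K)}\le L$. By the Cauchy–Schwarz inequality, they extend to entire functions that are uniformly bounded on the complex polydisc of radius 4. By Cauchy's estimates, their Taylor polynomials of degree $m$ have error at most $C2^{-m}$ on the square. Rounding coefficients shows that this ball has supremum-norm entropy $O(\log^3(1/\varepsilon))$. The ball is weakly compact and has uniformly bounded second derivatives, so it is compact in $C^1$. So is its closed subset $\mathcal F$.

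The function $f^*=K(\cdot,(1,0))-K(\cdot,(-1,0))$ has the sign of $x_1$ and belongs to $\mathcal F$ for large $L$.

Suppose $f\in\mathcal F$ and $e(f)=0$. Then $x_1f\ge0$. A zero with $x_1\ne0$ would be a local extremum in the relative interior of some face, which the definition of $\mathcal F$ excludes. On $x_1=0$ we have $f=\partial_2f=0$, so $\partial_1f\ge1/L$. Hence, for some $0<t_0<1$ independent of $f$,

$$\partial_1f>1/(2L)\ \text{ for }|x_1|\le t_0,\qquad x_1f>0\ \text{ for }|x_1|\ge t_0.$$

These conditions are open in $C^1$. By compactness, they hold throughout $\mathcal N$ for small $\rho$, and so throughout its convex hull. Lemma 1 applies with $W=\{|x_1|\le t_0\}$. On the convex hull, $\|u_g-u_{g'}\|_\infty\le2L\|g-g'\|_\infty$. The entropy bound and (5) give $r_n=C(\log n)^3/n$.

It remains to bound $\|u_g\|_\infty$. We have $|u_g(z)|\asymp|g(0,z)|$. Suppose $A=\|g(0,\cdot)\|_\infty\ge1/n$, and approximate $g(0,\cdot)$ within $A/8$ by a polynomial $\phi$ of degree at most $m\asymp\log n$. Markov's inequality $\|\phi'\|_\infty\le m^2\|\phi\|_\infty$ on $[-1,1]$ shows that $|g(0,\cdot)|\ge A/4$ on an interval of length $1/(2m^2)$. This interval has probability at least $cm^{-2(1+\kappa_1)}$. By (12), in all cases,

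$$\|u_g\|_\infty\le C\big\{(\log n)^2D(g,f^*)^{1/(1+\kappa_1)}+1/n\big\}.$$

Substitution in (12) and integration of (3) prove the claim. ∎

### B.3 The Assumptions of WSP in Proposition 4

Here we use the notation and equation numbers of WSP. Let $\mathcal F$ be the affine functions.

*Assumption A.* The function $f_\pi^*=n(p_b-\pi)$ gives $s_n=O(1/n)$, since $q$ is bounded.

*Assumption B.* The excess weighted $\psi$-loss is the sum of twice the excess weighted classification loss and a nonnegative remainder. This gives their (7) with $\alpha=1$.

For every $\pi$, $P(|p_b-\pi|\le u)\le Cu$. Since $q(x)\le C|x-b|^\kappa$, we also have $P(|p_b-1/2|\le u)\le Cu^{1+\kappa}$. Optimizing over $u$ in

$$D(f,\bar f_\pi)\le P(|p_b-\pi|\le u)+e_{V_\pi}(f,\bar f_\pi)/u$$

gives their (8) with $\gamma=1/2$ and $\beta=(1+\kappa)/(2+\kappa)$. The decomposition of the loss bounds its variance by $C\{D(f,\bar f_\pi)+e_{V_\pi}(f,\bar f_\pi)\}$. So their (9) holds with $\zeta=1/2$.

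*Assumption C.* For each $y$, the function $x\mapsto\psi(yf(x))$ is bounded and monotone. Such functions have $L_2$ bracketing entropy $O(1/w)$ at radius $w$, under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Hence their $\phi(\varepsilon,k)$ is at most $C\varepsilon^{-7/4}$, and one may take $\delta_n^2\asymp n^{-4/7}$.

*Assumptions D and E.* These hold with arbitrarily large $d$ and $\theta$, because $p_b$ is affine with values in $[1/4,3/4]$.

As $d,\theta\to\infty$, their index $B$ tends to $\beta\gamma/\{2(1-\beta)\}=(1+\kappa)/4$. This exceeds one when $\kappa>3$.
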